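# ON NECESSARY AND SUFFICIENT PARAMETER CONDITIONS FOR THE INERTIAL RELAXED CQ ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which parameters make the inertial relaxed CQ algorithm converge strongly to the minimum-norm solution of every consistent split feasibility problem whose constraint functions have subdifferentials bounded on bounded sets. The inertial terms are assumed to be negligible, in a summed sense, relative to the anchoring parameters. Suppose that the space is finite-dimensional or that the effective relaxation parameters stay away from 2. Then convergence holds on all problems if and only if the anchoring parameters are nonsummable and negligible relative to an explicit weight. This contains both theorems of Li, Wang and Yu, and it needs neither a lower bound on the step parameters nor a termwise ratio condition. In $\ell^2$ the criterion can fail to be sufficient when the relaxation parameters approach 2. We give a stronger condition that suffices in every Hilbert space. For relaxation parameters bounded away from 0, it is also necessary if convergence is to persist under all negligible perturbations.

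**Keywords.** Inertial relaxed CQ algorithm; Minimum-norm solution; Necessary and sufficient condition; Split feasibility problem.

## 1. INTRODUCTION

Let $H_1$ and $H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [1], a common model for inverse problems in imaging, asks for a point $x$ with

$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1.1}$$

Byrne's CQ algorithm [2] solves it by means of the projections onto the closed convex sets $C$ and $Q$. These projections are seldom available when

$$C=\{x\in H_1: c(x)\le 0\},\qquad Q=\{y\in H_2: q(y)\le 0\} \tag{1.2}$$

for real-valued convex functions $c$ and $q$. In this paper a *problem* means (1.1)–(1.2) under the usual assumptions:

(a1) the set $S$ of solutions is not empty;
(a2) $c$ and $q$ are subdifferentiable everywhere;
(a3) $\partial c$ and $\partial q$ map bounded sets to bounded sets.

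We write $\bar z=P_S(0)$ for the minimum-norm solution.

Yang [3] replaced $C$ and $Q$ by half-spaces, López *et al.* [4] introduced a step-size that does not involve $\|A\|$, and Dang *et al.* [5] added inertia. To obtain strong convergence, Gibali *et al.* [6] combined these devices with anchoring at the origin. Given $x^0$ and $x^1$, their algorithm reads

$$\left[\begin{array}{l} w^k=x^k+\alpha_k(x^k-x^{k-1}),\\ v^k=P_{C_k}(w^k-\lambda_k\nabla f_k(w^k)),\\ x^{k+1}=(1-\beta_k-\gamma_k)w^k+\beta_kv^k.\end{array}\right. \tag{1.3}$$

Here $0\le\alpha_k\le\theta<1$ and $\alpha_k\|x^k-x^{k-1}\|\le\varepsilon_k$. For arbitrary $\xi^k\in\partial c(w^k)$ and $\zeta^k\in\partial q(Aw^k)$, one sets

$$C_k=\{x: c(w^k)+\langle\xi^k,x-w^k\rangle\le0\},\qquad Q_k=\{y: q(Aw^k)+\langle\zeta^k,y-Aw^k\rangle\le 0\},$$

$$f_k(x)=\tfrac12\|(I-P_{Q_k})Ax\|^2,\qquad \lambda_k=\frac{\rho_kf_k(w^k)}{\|\nabla f_k(w^k)\|^2+\|(I-P_{C_k})w^k\|^2}, \tag{1.4}$$

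where $\nabla f_k=A^*(I-P_{Q_k})A$, and $\lambda_k=0$ if the denominator vanishes.

The analysis in [6] requires $\inf_k\beta_k(1-\beta_k-\gamma_k)>0$. Li, Wang and Yu [7, Theorems 3.1 and 3.2] removed this requirement. For $\beta_k,\gamma_k\in[0,1]$, they proved that $x^k\to\bar z$ if

(c1) $\varepsilon_k/\gamma_k\to0$ or $\sum_k\varepsilon_k<\infty$;
(c2) $\gamma_k/(\beta_k(1-\beta_k-\gamma_k))\to0$;
(c3) $\inf_k\rho_k(4-\rho_k)>0$;
(c4) $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$.

For anchored iterations of nonexpansive mappings, (c4) is necessary by Halpern [8], and it is sufficient when the relaxation parameter is a constant in $(0,1)$ [9, 10]. For vanishing relaxation parameters, the closest result known to us is due to Sulaver [11] and concerns a viscosity method for split fixed point and equilibrium problems. There, ratio conditions like (c2) may fail on sets of finite anchoring weight, and a positive limiting ratio can destroy convergence. In another direction, Okeke *et al.* [12] dispense with the bound $\varepsilon_k$ for a different scheme. None of these results characterizes the admissible sequences $\beta_k,\gamma_k,\rho_k$ in (1.3), and that is our aim.

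We work in the range

$$\beta_k\ge0,\quad 0\le\gamma_k<1,\quad \beta_k+\gamma_k\le1,\quad 0\le\rho_k\le4,\quad\varepsilon_k\ge0. \tag{1.5}$$

The *effective relaxation parameter* and its weight are

$$\sigma_k=\frac{\beta_k\rho_k}{2(1-\gamma_k)}\in[0,2],\qquad \mu_k=\sigma_k(2-\sigma_k)\in[0,1].$$

For nonnegative sequences, we call $a_k$ *negligible relative to* $b_k$, and write $a_k\prec b_k$, if

$$\eta_m(a,b):=\sup_{m\le l\le n}\frac{\sum_{k=l}^na_k}{1+\sum_{k=l}^nb_k}\to0\quad\text{as }m\to\infty.$$

With $\chi_U$ denoting the indicator of a set $U$, our conditions are:

(e1) $\varepsilon_k\prec\gamma_k$;
(e2) $\gamma_k\prec\mu_k$;
(e3) $\sum_k\gamma_k=\infty$;
(e4) $\gamma_k\chi_{U_L}(k)\prec\gamma_k$ for every $L>0$, where $U_L=\{k:\mu_k+\mu_{k+1}\le L\gamma_k\}$.

A *perturbed orbit* is a sequence obeying the last two lines of (1.3) with arbitrary points $w^k$ such that $\|w^k-x^k\|\le\varepsilon_k$. Every sequence generated by (1.3) is one. A *plain orbit* is a sequence generated by (1.3) with $\alpha_k\equiv0$. We prove the following.

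1. If $\dim H_1<\infty$ or $\limsup_k\sigma_k<2$, then (e1)–(e3) imply that every perturbed orbit converges strongly to $\bar z$ (Theorem 3.1). This contains both theorems of [7].
2. Already in $\mathbb R^2$, (e2) and (e3) are necessary for convergence of all plain orbits, and (e1) is necessary for convergence of all perturbed orbits (Theorem 3.2).
3. Conditions (e1), (e3) and (e4) suffice in every Hilbert space. If $\liminf_k\sigma_k>0$, then (e4) is necessary for convergence in all Hilbert spaces under all perturbations satisfying (e1) (Theorem 3.3).

The answer depends on the dimension: Example 4.3 gives parameters for which (1.3) converges on every finite-dimensional problem but can diverge in $\ell^2$.

## 2. PRELIMINARY

Let $H$ be a real Hilbert space, and denote weak convergence by $\rightharpoonup$. If $D\subset H$ is nonempty, closed and convex, $x\in H$ and $z\in D$, then (see [13])

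$$\langle x-P_Dx,P_Dx-z\rangle\ge0,\qquad \langle x-P_Dx,x-z\rangle\ge\|x-P_Dx\|^2. \tag{2.1}$$

We also use the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and the identity behind Opial's argument [14]:

$$x^j\rightharpoonup x\quad\Longrightarrow\quad\|x^j-y\|^2=\|x^j-x\|^2+\|x-y\|^2+o(1). \tag{2.2}$$

By (a2), $c$ and $q$ are suprema of continuous affine functions, so they are weakly lower semicontinuous.

The following properties of $\prec$ follow directly from its definition.

(i) It holds if $a_k\le\delta_kb_k$ with $\delta_k\to0$, and also if $\sum_ka_k<\infty$.

(ii) It is preserved under sums and positive multiples on the left, and under changes of finitely many terms.

(iii) It is preserved when $b_k$ is replaced by $b_k'$, provided that $1+\sum_{k=l}^nb_k\le M(1+\sum_{k=l}^nb'_k)$ for a constant $M$ and all $l\le n$.

(iv) Let $a_k\prec b_k$. If $\{b_k\}$ is bounded, then $a_k\to0$. If $\sum_ka_k=\infty$, then $\sum_kb_k=\infty$.

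This relation is a form of the Kushner–Clark condition of stochastic approximation; see [15]. The next lemma, which sharpens Xu's lemma [16], is a scalar version of the equivalence proved in [15]. We include a proof for completeness.

**Lemma 2.1.** *Let $a_k\ge0$, $b_k\in[0,1]$ and $s_k\in\mathbb R$.*

(i) *If $s_{k+1}\le(1-b_k)s_k+a_k$, $\sum_kb_k=\infty$ and $a_k\prec b_k$, then $\limsup_ks_k\le0$.*

(ii) *If $s_{k+1}\ge(1-b_k)s_k+a_k$ for all large $k$ and $0\le s_k\to0$, then $a_k\prec b_k$.*

*Proof.* (i) Fix $\delta>0$ and choose $m$ with $\eta_m(a,b)\le\delta/2$. Whenever $s_k>\delta$, we have $s_{k+1}\le s_k+a_k-\delta b_k$. If $s_k>\delta$ held for all large $k$, summation would give $s_k\to-\infty$. Hence, for every large $n$, there is a last index $l\in[m,n]$ with $s_l\le\delta$. Since $s_{l+1}\le\delta+a_l-\delta b_l$, we obtain

$$s_{n+1}\le\delta+\sum_{k=l}^n(a_k-\delta b_k)\le\tfrac32\delta .$$

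(ii) For large $l$ and $n\ge l$, summation gives

$$\sum_{k=l}^na_k\le s_{n+1}+\sum_{k=l}^nb_ks_k\le\Big(\sup_{k\ge l}s_k\Big)\Big(1+\sum_{k=l}^nb_k\Big).\qquad\square$$

## 3. CONVERGENCE ANALYSIS

Throughout this section, (1.5) holds and $\{x^k\}$ is a perturbed orbit. Put

$$\tau_k=\frac{\beta_k}{1-\gamma_k},\quad d^k=w^k-v^k,\quad u^k=w^k-\tau_kd^k,\quad p^k=\lambda_k\nabla f_k(w^k),\quad\phi_k=\lambda_kf_k(w^k).$$

Then $\tau_k\in[0,1]$ and

$$x^{k+1}=(1-\gamma_k)u^k,\qquad\sigma_k=\tfrac12\tau_k\rho_k\le2\tau_k,\qquad\|p^k\|^2\le\rho_k\phi_k. \tag{3.1}$$

We measure the descent and the residual at step $k$ by

$$D_k(z)=\|w^k-z\|^2-\|u^k-z\|^2,\qquad R_k=\|d^k\|^2+f_k(w^k)^2.$$

**Lemma 3.1.** *For every $z\in S$, we have $\|v^k-z\|\le\|w^k-z\|$ and*

$$D_k(z)\ge\tfrac16\tau_k(2-\sigma_k)\big(\|d^k\|^2+4\phi_k\big). \tag{3.2}$$

*Proof.* We have $z\in C_k$ and $Az\in Q_k$. Hence (2.1) gives

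$$\langle\nabla f_k(w^k),w^k-z\rangle\ge2f_k(w^k) \tag{3.3}$$

and $\langle d^k-p^k,w^k-z-d^k\rangle\ge0$. Therefore

$$\langle d^k,w^k-z\rangle\ge\|d^k\|^2-\langle p^k,d^k\rangle+2\phi_k.$$

With $X=\|d^k\|$ and $Y=2\sqrt{\phi_k}$, it follows from (3.1) that

$$D_k(z)=2\tau_k\langle d^k,w^k-z\rangle-\tau_k^2X^2\ge\tau_k\big[(2-\tau_k)X^2-\sqrt{\rho_k}\,XY+Y^2\big].$$

The matrix of the quadratic form in brackets has trace in $[2,3]$ and determinant

$$2-\tau_k-\frac{\rho_k}4=\frac{2-\sigma_k}2+(1-\tau_k)\Big(1-\frac{\rho_k}4\Big)\ge\frac{2-\sigma_k}2.$$

Its least eigenvalue is thus at least $(2-\sigma_k)/6$, which proves (3.2). The same calculation with $1$ in place of $\tau_k$ gives the assertion on $v^k$. □

**Lemma 3.2.** *Assume (e1) and (e3). Then the following statements hold.*

(i) *The sequences $\{x^k\},\{w^k\},\{u^k\},\{v^k\}$ are bounded, and $\varepsilon_k\to0$.*

(ii) *There is $\kappa>0$ such that $D_k(z)\ge\kappa\mu_kR_k$ for all $k$ and all $z\in S$.*

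(iii) *If $k_j\to\infty$ and $R_{k_j}\to0$, then every weak cluster point of $\{w^{k_j}\}$ lies in $S$.*

*Proof.* (i) Condition (e1) gives $\varepsilon_k\to0$. By (3.1) and Lemma 3.1,

$$\|x^{k+1}-\bar z\|\le(1-\gamma_k)\|x^k-\bar z\|+\gamma_k\|\bar z\|+\varepsilon_k.$$

Lemma 2.1(i), applied to $s_k=\|x^k-\bar z\|-\|\bar z\|$, shows that $\{x^k\}$ is bounded. So is $\{w^k\}$, and Lemma 3.1 bounds the other two sequences.

(ii) The denominator in (1.4) is at most $(\|A\|^4+1)\|w^k-\bar z\|^2$, hence at most a constant $M>0$. If it vanishes, then $f_k(w^k)=0$ by (3.3). In either case $\phi_k\ge\rho_kf_k(w^k)^2/M$. Now (3.1) and (3.2) give

$$D_k(z)\ge\tfrac16\mu_k\Big(\tfrac12\|d^k\|^2+\tfrac8Mf_k(w^k)^2\Big).$$

(iii) This is the standard argument of [3, 7]. Since $v^k\in C_k$ and $P_{Q_k}Aw^k\in Q_k$,

$$c(w^k)\le\|\xi^k\|\,\|d^k\|,\qquad q(Aw^k)\le\|\zeta^k\|\sqrt{2f_k(w^k)}. \tag{3.4}$$

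The subgradients are bounded by (a3), and weak lower semicontinuity finishes the proof. □

We need to control the descent with respect to all relevant solutions at once. Assume (e1) and (e3), and let $H_0$ be the closed linear span of $\bar z$ and the points $x^k$. The set

$$S_0=\Big\{z\in S\cap H_0:\|z\|\le\|\bar z\|+\sup_k\|x^k\|\Big\}$$

is nonempty, bounded and separable. It contains every weak cluster point of $\{x^k\}$ that lies in $S$. Choose a dense sequence $\{z_i\}_{i\ge1}$ in $S_0$ and put

$$\Delta_k=\sum_{i\ge1}2^{-i}D_k(z_i).$$

Averaging over a dense sequence is the usual way to construct a quasi relative interior point; see [17].

The lower bounds in (3.2) and Lemma 3.2(ii) remain valid for $\Delta_k$. Since $\|x^{k+1}-u^k\|=\gamma_k\|u^k\|$, there is $M>0$ such that

$$\Big|\|x^{k+1}-z\|^2-\|x^k-z\|^2+D_k(z)\Big|\le M(\gamma_k+\varepsilon_k)\qquad(z\in S_0). \tag{3.5}$$

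Summing (3.5) and using (e1), we find $K>0$ with

$$\sum_{k=l}^n\Delta_k\le K\Big(1+\sum_{k=l}^n\gamma_k\Big)\qquad\text{for all }l\le n. \tag{3.6}$$

For $\delta>0$, define

$$B_\delta=\{k:\langle\bar z-x^{k+1},\bar z\rangle>\delta\}.$$

By (2.1), $\langle\bar z-z,\bar z\rangle\le0$ for all $z\in S$. Hence

$$\text{no weak cluster point of }\{x^{k+1}\}_{k\in B_\delta}\text{ lies in }S. \tag{3.7}$$

**Lemma 3.3.** *Assume (e1) and (e3). If $\gamma_k\chi_{B_\delta}(k)\prec\gamma_k$ for every $\delta>0$, then $x^k\to\bar z$.*

*Proof.* Write $x^{k+1}-\bar z=(1-\gamma_k)(u^k-\bar z)-\gamma_k\bar z$. By Lemmas 3.1 and 3.2, there is $M>0$ such that

$$\begin{aligned}\|x^{k+1}-\bar z\|^2&\le(1-\gamma_k)\|u^k-\bar z\|^2+2\gamma_k\langle\bar z-x^{k+1},\bar z\rangle\\&\le(1-\gamma_k)\|x^k-\bar z\|^2+2\delta\gamma_k+M\big(\varepsilon_k+\gamma_k\chi_{B_\delta}(k)\big).\end{aligned}$$

Apply Lemma 2.1(i) to $s_k=\|x^k-\bar z\|^2-2\delta$ and let $\delta\to0$. □

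The next lemma is the main step. A block of indices with little descent contains an iterate with small residual. However, the path within the block may be long, so this information does not pass directly to the first iterate of the block.

**Lemma 3.4.** *Assume (e1)–(e3), and suppose that $\dim H_1<\infty$ or $\limsup_k\sigma_k<2$. Let $I_j=[m_j,n_j]$ be intervals of integers such that*

$$m_j\to\infty,\qquad1\le\sum_{k\in I_j}\mu_k\le2,\qquad\sum_{k\in I_j}\Delta_k\to0.$$

*Then every weak cluster point of $\{x^{m_j}\}$ lies in $S$.*

*Proof.* We may assume that $x^{m_j}\rightharpoonup\bar x$. By (e2) and then (e1),

$$\sum_{k\in I_j}(\gamma_k+\varepsilon_k)\to0. \tag{3.8}$$

Let $l_j$ minimize $R_k$ over $I_j$. Then $\kappa R_{l_j}\le\sum_{k\in I_j}\Delta_k\to0$. Along a subsequence, $x^{l_j}\rightharpoonup\hat x$, and $\hat x\in S_0$ by Lemma 3.2. We show that $\bar x=\hat x$.

For each $i$, we have $0\le D_k(z_i)\le2^i\Delta_k$. Hence (3.5) and (3.8) yield $\|x^{m_j}-z_i\|^2-\|x^{l_j}-z_i\|^2\to0$. The affine functions $z\mapsto\|x^{m_j}-z\|^2-\|x^{l_j}-z\|^2$ have a common Lipschitz constant, so by density

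$$\|x^{m_j}-\hat x\|^2-\|x^{l_j}-\hat x\|^2\to0. \tag{3.9}$$

If $\dim H_1<\infty$, then $x^{l_j}\to\hat x$, and (3.9) gives $\bar x=\hat x$.

Now suppose that $2-\sigma_k\ge\delta>0$ for all large $k$. By (3.1) and (3.2),

$$\sum_{k\in I_j}\tau_k\big(\|d^k\|^2+\phi_k\big)\to0,\qquad\sum_{k\in I_j}\tau_k\rho_k\le\frac4\delta\quad\text{for large }j. \tag{3.10}$$

We first check that $\bar x\in C$. Since $\mu_k\le4\tau_k$, there is an initial segment $I_j'$ of $I_j$ with $\frac14\le\sum_{k\in I'_j}\tau_k\le\frac54$. By (3.10) and the Cauchy–Schwarz inequality,

$$\min_{k\in I_j'}\|d^k\|\to0,\qquad\sum_{k\in I'_j}\tau_k\|d^k\|\to0.$$

Let the minimum be attained at $i_j$. Because $\|x^{k+1}-x^k\|\le\varepsilon_k+\tau_k\|d^k\|+\gamma_k\|u^k\|$, (3.8) gives $w^{i_j}-x^{m_j}\to0$. Thus $w^{i_j}\rightharpoonup\bar x$, and (3.4) yields $c(\bar x)\le0$.

Consequently $\bar x\in C_k$ for every $k$, and so $\|v^k-\bar x\|\le\|w^k-\bar x\|+\|p^k\|$. It follows that

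$$\|x^{k+1}-\bar x\|\le\|x^k-\bar x\|+\varepsilon_k+\tau_k\|p^k\|+\gamma_k\|u^k\|.$$

Moreover, by (3.1) and (3.10),

$$\sum_{k\in I_j}\tau_k\|p^k\|\le\Big(\sum_{k\in I_j}\tau_k\rho_k\Big)^{1/2}\Big(\sum_{k\in I_j}\tau_k\phi_k\Big)^{1/2}\to0.$$

Hence $\|x^{l_j}-\bar x\|^2\le\|x^{m_j}-\bar x\|^2+o(1)$. On the other hand, (2.2) and (3.9) give

$$\begin{aligned}\|x^{l_j}-\bar x\|^2&=\|x^{m_j}-\hat x\|^2+\|\hat x-\bar x\|^2+o(1)\\&=\|x^{m_j}-\bar x\|^2+2\|\hat x-\bar x\|^2+o(1).\end{aligned}$$

Therefore $\bar x=\hat x\in S$. □

We can now prove the main convergence theorem.

**Theorem 3.1.** *Assume (e1)–(e3), and suppose that $\dim H_1<\infty$ or $\limsup_k\sigma_k<2$. Then every perturbed orbit, and in particular every sequence generated by (1.3), converges strongly to $\bar z$.*

*Proof.* Fix $\delta>0$ and write $B=B_\delta$. Conditions (e2) and (e3) give $\sum_k\mu_k=\infty$. Let $N(k)$ be the least integer $N>k$ with $\sum_{i=k+1}^N\mu_i\ge1$. This sum is at most $2$. By Lemma 3.4 and (3.7), there is $\vartheta>0$ such that

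$$\sum_{i=k+1}^{N(k)}\Delta_i\ge\vartheta\qquad\text{for all large }k\in B. \tag{3.11}$$

Let $l$ be large, let $n\ge l$, and suppose that $B\cap[l,n]\neq\emptyset$. Let $k_1$ be the least element of this set. As long as possible, let $k_{i+1}$ be its least element greater than $N(k_i)$. This produces disjoint intervals $[k_i,N(k_i)]$, $1\le i\le J$, which cover $B\cap[l,n]$.

The first $J-1$ intervals lie in $[l,n]$. Thus (3.6) and (3.11) give

$$(J-1)\vartheta\le K\Big(1+\sum_{k=l}^n\gamma_k\Big).$$

On each of the $J$ intervals the sum of $\mu_k$ is at most $3$, so the sum of $\gamma_k$ is at most $4\eta_l(\gamma,\mu)$. Therefore

$$\sum_{k=l}^n\gamma_k\chi_B(k)\le4\eta_l(\gamma,\mu)\Big(1+\frac K\vartheta\Big)\Big(1+\sum_{k=l}^n\gamma_k\Big).$$

By (e2), $\gamma_k\chi_B(k)\prec\gamma_k$, and Lemma 3.3 applies. □

**Remark 3.1.** Theorem 3.1 contains Theorems 3.1 and 3.2 of [7]. Either alternative in (c1) implies (e1). If $\beta_k+\gamma_k>1$, the quotient in (c2) has modulus at least $1$. Hence (c2) and (c3) force (1.5) for large $k$, which is enough because finitely many steps may be discarded. Condition (c2) also gives $\gamma_k/\beta_k\to0$. Under (c3), we have $\sup_k\sigma_k<2$, and $\mu_k$ lies between two positive multiples of $\tau_k$. Then (e2) is equivalent to $\gamma_k\prec\beta_k$, which follows from $\gamma_k/\beta_k\to0$.

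For the converse results we use the following family of problems.

**Lemma 3.5.** *Let $e\in H$ be a unit vector and let $Z\subset H\setminus\{0\}$ be bounded. Suppose that $h(y):=\sup_{\zeta\in Z}\langle\zeta,y\rangle\ge\langle e,y\rangle$ for all $y$. Then*

$$H_1=H_2=H,\qquad A=I,\qquad c\equiv-1,\qquad q(x)=h(x+e)$$

*is a problem with $\bar z=-e$. Let $y=w^k+e$, and let $\zeta\in Z$ satisfy $\langle\zeta,y\rangle=h(y)\ge0$. Then $\zeta^k=\zeta$ is an admissible subgradient, and with this choice*

$$x^{k+1}+e=(1-\gamma_k)\Big(y-\sigma_k\frac{\langle\zeta,y\rangle}{\|\zeta\|^2}\zeta\Big)+\gamma_ke. \tag{3.12}$$

*Proof.* The function $q$ is convex and Lipschitz. We have $-e\in Q$, and $\langle e,x\rangle\le-1$ on $Q$. Thus (a1)–(a3) hold and $\bar z=-e$. A maximizing $\zeta$ is a subgradient, and it gives $Q_k=\{x:\langle\zeta,x+e\rangle\le0\}$. Also $C_k=H$. Hence $\nabla f_k(w^k)=\langle\zeta,y\rangle\zeta/\|\zeta\|^2$, and $\lambda_k=\rho_k/2$ unless this gradient vanishes. Substitution in (1.3) gives (3.12). □

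**Theorem 3.2.** *Consider all problems with $H_1=H_2=\mathbb R^2$.*

(i) *If every plain orbit converges to $\bar z$, then (e2) and (e3) hold.*

(ii) *If every perturbed orbit converges to $\bar z$, then (e1) holds as well.*

*Proof.* (i) For $c\equiv q\equiv-1$, we have $\bar z=0$ and $x^{k+1}=(1-\gamma_k)w^k$. As in [8], a plain orbit with $x^1\neq0$ then forces (e3).

To obtain (e2), apply Lemma 3.5 with $e=(0,1)$ and $Z=\{(\pm6,0),(\pm3,1)\}$, so that

$$h(y)=\max\{6|y_1|,\ 3|y_1|+y_2\}.$$

Let $s=1$ if $y_1\ge0$, and $s=-1$ otherwise. Choose $\zeta=(6s,0)$ if $3|y_1|\ge y_2$, and $\zeta=(3s,1)$ otherwise. In these two cases the reflection $y-2\langle\zeta,y\rangle\zeta/\|\zeta\|^2$ equals, respectively,

$$(-y_1,y_2)\qquad\text{and}\qquad\tfrac15\big(-s(4|y_1|+3y_2),\ 4y_2-3|y_1|\big).$$

Suppose that $y$ lies in the convex cone $\mathcal K=\{y:|y_1|\le2y_2\}$. Then the reflection lies in $\mathcal K$ too. In the second case this amounts to $2|y_1|\le y_2$, which holds there. By convexity, $\tilde y=y-\sigma_k\langle\zeta,y\rangle\zeta/\|\zeta\|^2$ belongs to $\mathcal K$. Moreover,

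$$\|\tilde y\|^2=\|y\|^2-\mu_k\frac{\langle\zeta,y\rangle^2}{\|\zeta\|^2}\ge(1-\mu_k)^2\|y\|^2.$$

Take the plain orbit with $x^1=0$ and put $y^k=x^k+e$. By (3.12), $y^k\in\mathcal K$ for all $k$. For $a\in\mathcal K$ we have $\langle a,e\rangle\ge\|a\|/\sqrt5$, and hence $\|a+te\|\ge\|a\|+t/\sqrt5$ for $t\ge0$. Therefore

$$\|y^{k+1}\|\ge(1-\mu_k)\|y^k\|+\gamma_k\Big(\frac1{\sqrt5}-\|y^k\|\Big).$$

Since $y^k\to0$ by hypothesis, Lemma 2.1(ii) gives (e2).

(ii) By (i), (e2) holds, so $\gamma_k\to0$. Take $c\equiv q\equiv-1$, $x^1=e$ and $w^k=x^k+\varepsilon_ke$. Then $\|x^{k+1}\|\ge(1-\gamma_k)\|x^k\|+\varepsilon_k/2$ for large $k$. Lemma 2.1(ii) gives (e1). □

Under the step-size condition (c3) of [6, 7], the necessity is not merely a worst-case statement.

**Corollary 3.1.** *Assume (c3), (e1) and (e3). If $\gamma_k\prec\beta_k$, then every sequence generated by (1.3), on every problem, converges strongly to $\bar z$. Otherwise no such sequence, on any problem, converges strongly to a nonzero solution.*

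*Proof.* The first assertion follows from Theorem 3.1 and Remark 3.1. Suppose that $x^k\to z\in S\setminus\{0\}$. Then $w^k\to z$, and $\|d^k\|\le2\|w^k-z\|\to0$ by Lemma 3.1. Take the inner product of

$$\gamma_kw^k=(x^k-x^{k+1})+(w^k-x^k)-\beta_kd^k$$

with $z/\|z\|$ and sum. For large $l$ and $n\ge l$, this gives

$$\frac{\|z\|}2\sum_{k=l}^n\gamma_k\le\|x^l-x^{n+1}\|+\eta_l(\varepsilon,\gamma)\Big(1+\sum_{k=l}^n\gamma_k\Big)+\sup_{k\ge l}\|d^k\|\sum_{k=l}^n\beta_k.$$

Once $\eta_l(\varepsilon,\gamma)\le\|z\|/4$, the sum of $\gamma_k$ on the right can be absorbed on the left. Hence $\gamma_k\prec\beta_k$. □

It remains to consider infinite-dimensional spaces when some steps are close to reflections, that is, when $\limsup_k\sigma_k=2$.

**Theorem 3.3.** *Assume (e3).*

(i) *If (e1) and (e4) hold, then every perturbed orbit, on every problem, converges strongly to $\bar z$.*

(ii) *Suppose that $\liminf_k\sigma_k>0$ and that (e4) fails. Then there are a sequence $\{\varepsilon_k\}$ satisfying (e1), a problem, and a perturbed orbit that does not converge strongly to $\bar z$.*

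*Proof.* (i) Outside $U_L$ we have $\gamma_k<2/L$, while $\gamma_k\chi_{U_L}(k)\to0$. Thus $\gamma_k\to0$. Fix $\delta>0$ and write $B=B_\delta$. Note that $x^{k+1}-w^{k+1}\to0$, and that $x^{k+1}-w^k\to0$ along any subsequence on which $R_k\to0$. Hence Lemma 3.2(iii) and (3.7) provide $\vartheta>0$ with $\min\{R_k,R_{k+1}\}\ge\vartheta$ for all large $k\in B$. For large $k\in B\setminus U_L$, it follows that

$$\gamma_k<\frac{\mu_k+\mu_{k+1}}L\le\frac{\Delta_k+\Delta_{k+1}}{L\kappa\vartheta}.$$

By (3.6), for large $l$ and $n\ge l$,

$$\sum_{k=l}^n\gamma_k\chi_B(k)\le\sum_{k=l}^n\gamma_k\chi_{U_L}(k)+\frac{4K}{L\kappa\vartheta}\Big(1+\sum_{k=l}^n\gamma_k\Big).$$

Use (e4) and then let $L\to\infty$. This gives $\gamma_k\chi_B(k)\prec\gamma_k$, and Lemma 3.3 applies.

(ii) If $\gamma_k\not\to0$, then (e2) fails and Theorem 3.2 supplies a plain orbit. So assume that $\gamma_k\to0$. Choose $L$ for which (e4) fails. For either the even or the odd part $U$ of $U_L$,

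$$\gamma_k\chi_U(k)\not\prec\gamma_k. \tag{3.13}$$

The set $U$ is infinite and contains no two consecutive integers. Since $\liminf_k\sigma_k>0$, both $\sigma_k$ and $\sigma_{k+1}$ tend to $2$ along $U$. Hence

$$2-\sigma_k\le L\gamma_k,\qquad2-\sigma_{k+1}\le L\gamma_k\qquad\text{for all large }k\in U. \tag{3.14}$$

*Step 1: the orbit.* The idea is to turn the error towards the anchor at the indices in $U$, and to keep it orthogonal to that direction at all other indices.

Take an orthonormal family $e$, $e_n$ $(n\ge0)$, $e'_k$ $(k\ge1)$ in $\ell^2$. Put $\omega_k=\sup_{i\ge k}\sqrt{\gamma_i}$, so that $0<\omega_k\downarrow0$. Let $\nu(k)$ be the number of elements of $U$ smaller than $k$. Set $\hat e^k=e$ if $k-1\in U$, and $\hat e^k=e_{\nu(k)}$ otherwise.

Starting from a sufficiently large $k_0\in U$, we construct points

$$w^k+e=r_k\hat e^k+\hat y^k,\qquad r_k\ge\omega_k,$$

where $\hat y^k$ is a combination of the vectors $e_i'$, $i<k$, with nonpositive coefficients. Begin with $r_{k_0}=1$ and $\hat y^{k_0}=0$. Given $w^k$, put $n=\nu(k)$ and $t_k=\gamma_k/((1-\gamma_k)r_k)$. Then $t_k^2\le4\gamma_k$. Define $\kappa_k$ and $\hat\zeta^k$ as follows.

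* *Case 1: $k\in U$.* Put $\kappa_k=\sqrt{\sigma_k-1}$ and $\hat\zeta^k=e_n-\kappa_ke$.
* *Case 2: $k-1\in U$.* Put $\kappa_k=\sqrt{(1+t_k)(\sigma_k-1-t_k)}$ and $\hat\zeta^k=(1+t_k)e-\kappa_ke_n$.
* *Case 3: all other $k$.* Put $s_k=8\gamma_k/\sigma_k+2^{-k}$, $\kappa_k=1-s_k$ and
$$\hat\zeta^k=s_ke_n+t_ke+\sqrt{s_k(\sigma_k-s_k)-t_k^2}\;e'_k.$$

For large $k_0$, the square roots are real and $0<\kappa_k\le1$. In Case 3 this is because $s_k\le\sigma_k/2$, which gives $s_k(\sigma_k-s_k)\ge4\gamma_k$. In all three cases,

$$\|\hat\zeta^k\|^2=\sigma_k\langle\hat\zeta^k,\hat e^k\rangle>0,\qquad\langle\hat\zeta^k,\hat y^k\rangle=0.$$

Define $x^{k+1}$ by (3.12) with $\zeta=\hat\zeta^k$. Then

$$x^{k+1}+e=(1-\gamma_k)(w^k+e-r_k\hat\zeta^k)+\gamma_ke=\tilde r_{k+1}\hat e^{k+1}+\hat y^{k+1},$$

where $\hat y^{k+1}$ has the required form and

$$\tilde r_{k+1}=(1-\gamma_k)\kappa_kr_k+\gamma_k\chi_U(k).$$

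In Cases 2 and 3 the components along $e$ cancel, by the choice of $t_k$. Set $r_{k+1}=\max\{\tilde r_{k+1},\omega_{k+1}\}$ and $\varepsilon_{k+1}=r_{k+1}-\tilde r_{k+1}$. This defines $w^{k+1}$, and $\|w^{k+1}-x^{k+1}\|=\varepsilon_{k+1}$.

*Step 2: the problem.* In Case 2, let $\zeta^k=\hat\zeta^k/\langle\hat\zeta^k,\hat e^k\rangle$. In Cases 1 and 3, let $\zeta^k=\delta_{\nu(k)}\hat\zeta^k/\langle\hat\zeta^k,\hat e^k\rangle$, where $\delta_n>0$ is so small that these vectors have norm at most $1$. This is possible because $\nu$ takes each value only finitely often.

The set $Z=\{\zeta^k:k\ge k_0\}$ is bounded. The vectors $\zeta^k$ of Case 2 converge weakly to $e$, so $h(y)\ge\langle e,y\rangle$ for all $y$. For all $i,k\ge k_0$ and $n\ge\nu(k_0)$,

$$\langle\zeta^i,e\rangle\le1,\qquad\langle\zeta^i,e_n\rangle\le\delta_n,\qquad\langle\zeta^i,\hat y^k\rangle\le0.$$

It follows that $h(w^k+e)=\langle\zeta^k,w^k+e\rangle>0$. Formula (3.12) is unchanged by rescaling $\zeta$, so Lemma 3.5 shows that Step 1 describes a perturbed orbit of the problem associated with $Z$. For $k<k_0$, follow any plain orbit with $\varepsilon_k=0$, and put $\varepsilon_{k_0}=\|w^{k_0}-x^{k_0}\|$.

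*Step 3: the estimates.* By (3.14), in Case 1 we have $1-\kappa_k\le1-\kappa_k^2\le L\gamma_k$. In Case 2,

$$1-\kappa_k\le1-\kappa_k^2=t_k^2+(2-\sigma_k)(1+t_k)\le4\gamma_k+2L\gamma_{k-1}.$$

In Case 3, $1-\kappa_k=s_k$. Thus there is $M>0$, independent of the large index $k_0$, such that

$$r_{k+1}\ge\tilde r_{k+1}\ge(1-\pi_k)r_k+\gamma_k\chi_U(k),\qquad\pi_k:=M(\gamma_{k-1}+\gamma_k)+2^{-k}\le1. \tag{3.15}$$

Since $r_k\ge\omega_k\ge\omega_{k+1}$, this gives $\varepsilon_{k+1}\le\pi_k\omega_k$. As $\omega_k\to0$, (e1) follows.

If $x^k\to\bar z=-e$, then $r_k\le\|w^k+e\|\to0$. Lemma 2.1(ii) and (3.15) then give $\gamma_k\chi_U(k)\prec\pi_k$, and therefore $\gamma_k\chi_U(k)\prec\gamma_k$. This contradicts (3.13). □

**Remark 3.2.** For (1.3), the analogue of the condition in [11] is that $\sum_{\{k:\gamma_k\ge\delta\mu_k\}}\gamma_k<\infty$ for every $\delta>0$. It implies (e4), so Theorem 3.3(i) covers it.

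**Remark 3.3.** Two limitations should be noted. First, the necessity of (e1) and (e4) is proved for perturbed orbits, and we do not claim it for the smaller class of sequences generated by (1.3). Second, suppose that $H_1$ is infinite-dimensional and that both $\liminf_k\sigma_k=0$ and $\limsup_k\sigma_k=2$. Under (e1) and (e3), condition (e2) is then necessary and (e4) is sufficient, but we do not have an exact criterion.

## 4. DEMONSTRATION EXAMPLES

The first two examples show what is gained over (c1)–(c4). The third shows that the additional hypothesis in Theorem 3.1 cannot be omitted, even without perturbations.

**Example 4.1.** Let $\gamma_k=\frac12k^{-a}$, $\beta_k=\frac12k^{-b}$ and $\rho_k=2k^{-r}$ with $a,b,r\ge0$, and assume (e1). Then $\sigma_k\le1$, and $\mu_k$ has exact order $k^{-b-r}$. By Theorems 3.1 and 3.2, all sequences generated by (1.3) converge strongly to $\bar z$ on all problems if and only if

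$$b+r<a\le1.$$

Condition (c3) excludes every case with $r>0$.

**Example 4.2.** Let $\gamma_k=1/(k+1)$ and $\rho_k=2$. Put $\beta_k=1/2$ if $k$ is a square, and $\beta_k=\gamma_k^2$ otherwise. Put $\varepsilon_k=\gamma_k$ if $k$ is prime, and $\varepsilon_k=0$ otherwise.

Both alternatives in (c1) fail. Moreover, $\gamma_k/\beta_k\to\infty$ along the nonsquares, which carry all but a finite part of $\sum_k\gamma_k$. Hence (c2) and the condition in Remark 3.2 fail too.

On the other hand, the sum of $\gamma_k$ over $[i^2,(i+1)^2)$ is at most $3/i$, so $\gamma_k\prec\beta_k$. Mertens' formula $\sum_{p\le x}1/p=\log\log x+\text{const}+o(1)$ gives

$$\sum_{k=l}^n\varepsilon_k\le\frac{\log(n/l)}{\log l}+o(1)\qquad(l\to\infty),$$

uniformly in $n\ge l$. Thus (e1) holds. By Corollary 3.1, the algorithm converges strongly to $\bar z$ on every problem.

**Example 4.3.** Start the iteration at a large index $k_0$ divisible by $3$, with

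$$\alpha_k=0,\qquad\gamma_k=\frac1k,\qquad\beta_k=1-\frac1k,\qquad\rho_k=\begin{cases}2,&k\equiv2\pmod 3,\\4-1/k,&\text{otherwise.}\end{cases}$$

Since $\mu_k=1$ at every third index, (e2) and (e3) hold. By Theorem 3.1, $x^k\to\bar z$ on every finite-dimensional problem.

At the other indices $\mu_k\le1/k$. We may therefore run the construction of Theorem 3.3(ii) with $L=2$ and with $U$ the set of multiples of $3$. There is $M_1\ge1$, independent of $k_0$, such that $\pi_k\le M_1/k$. Take $k_0\ge(12M_1)^2$. For $k\in U$ with $k\ge k_0$, (3.15) gives

$$r_{k+3}\ge\Big(1-\frac{M_1}k\Big)^3\Big(r_k+\frac1k\Big)\ge\Big(1-\frac{3M_1}k\Big)r_k+\frac1{2k}.$$

By induction, $r_k\ge1/(6M_1)$ for all these $k$. Using (3.15) again, we obtain $\tilde r_k\ge1/(12M_1)\ge\omega_k$ for every $k>k_0$. Hence $\varepsilon_k=0$ for $k>k_0$, and with $x^{k_0}=w^{k_0}$ the constructed sequence is a plain orbit in $\ell^2$.

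Along this orbit, $\langle x^k-\bar z,e\rangle$ is at least $1/(12M_1)$ when $k\equiv1\pmod3$, and it vanishes otherwise. So the sequence does not even converge weakly.

By contrast, if $\rho_k=2$ at every second index, then every $U_L$ is finite, and Theorem 3.3(i) gives strong convergence in every Hilbert space.
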